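# A Short Proof of Convergence for the Stochastic Approximation Mean-Shift Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic approximation mean-shift algorithm of Hyrien and Baran (2016) climbs a kernel density estimate using random subsamples. Their main theorem states that the iterates approach the set of critical points almost surely. It assumes gains with divergent sum and summable squares, inclusion probabilities bounded away from zero, and a kernel profile that is $p$ times continuously differentiable in dimension $p$ and obeys a bound on its derivative. We give a short, self-contained proof, after correcting a sign without which the statement fails. The proof consists of a deterministic bound on the iterates, one telescoping sum of expectations, and the triangle inequality. It uses no martingale convergence theorem, no limiting differential equation, and no form of Sard's theorem. It covers every dimension and needs only $\min(p,2)$ continuous derivatives of the profile, the first being bounded.

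**Keywords:** Density-based clustering; Lyapunov function; Robbins-Monro procedure

## 1. INTRODUCTION

Mean-shift clusters a data set by moving each observation uphill on a kernel density estimate (Fukunaga and Hostetler 1975). Its convergence theory is reviewed and extended by Yamasaki and Tanaka (2023). To lower its cost, Hyrien and Baran (2016) introduced the stochastic approximation mean-shift (SAMS), which computes each move from random subsamples. The density estimate can then decrease along a trajectory. Arguments based on monotone ascent, such as those of Lapidot et al. (2025) for a different randomization of mean-shift, therefore do not apply.

Two kinds of methods are available for such recursions. *General stochastic approximation theorems* allow a drift that is merely continuous (Benaïm 1996, Delyon et al. 1999). They require boundedness of the iterates, control of the accumulated noise, and a condition on the critical values of a Lyapunov function. Hyrien and Baran follow this route, and they use martingale convergence and Sard's theorem to check the hypotheses of Delyon et al.

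*Stochastic gradient arguments* are more direct (Bertsekas and Tsitsiklis 2000, Orabona 2020, Li and Milzarek 2022; see Weissmann 2026 for a recent exposition). The shortest ones that we know assume a Lipschitz gradient, which the hypotheses of Hyrien and Baran do not provide in dimension one. They also show only that the gradient tends to zero. For a density estimate, this does not exclude escape to infinity.

In this paper, we prove the theorem of Hyrien and Baran under its original assumptions, with the sign corrected, by one elementary argument. Three observations suffice.

- Once the gains are small, each iterate is an average of its predecessor and the data. This confines all trajectories to a fixed ball.
- A Lyapunov function with locally Lipschitz gradient always exists. In dimension at least two it is the density estimate. In dimension one it is the integral of the signed distance to the critical set.
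- The expected increments of this function telescope. It follows that the path travels only a finite length outside any fixed neighborhood of the critical set, which forces convergence to that set.

Section 2 defines the algorithm and states the theorem. Section 3 gives two examples and compares the proof with earlier ones, and section 4 discusses its scope. The complete proof is in the Appendix.

## 2. THE ALGORITHM AND ITS CONVERGENCE

### 2.1 Preliminaries

The data $\mathbf Y=(\mathbf y_1,\dots,\mathbf y_n)$ in $\mathbb R^p$ and the bandwidths $h_1,\dots,h_n>0$ are held fixed. All probabilities and expectations are conditional on them. Let $K:[0,\infty)\to[0,\infty)$ be non-increasing and continuously differentiable, with $\int K(\|\mathbf x\|^2)\,d\mathbf x=1$. Put

$$
\hat f(\mathbf x)=\frac1n\sum_{i=1}^n h_i^{-p}K\!\left(\frac{\|\mathbf x-\mathbf y_i\|^2}{h_i^2}\right),
\qquad
w_i(\mathbf x)=-\frac{1}{n h_i^{p+2}}\,K'\!\left(\frac{\|\mathbf x-\mathbf y_i\|^2}{h_i^2}\right)\ge 0 .
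$$

Differentiation gives

$$
\nabla\hat f(\mathbf x)=2\sum_{i=1}^n w_i(\mathbf x)(\mathbf y_i-\mathbf x). \tag{1}
$$

The critical set $\mathcal L=\{\mathbf x:\nabla\hat f(\mathbf x)=\mathbf 0\}$ is closed. It is nonempty because $\hat f\ge0$ vanishes at infinity and hence has a maximum. We write $d(\mathbf x,\mathcal L)$ for the distance from $\mathbf x$ to $\mathcal L$.

### 2.2 The SAMS recursion

Let $\mathbf Y_1,\mathbf Y_2,\dots$ be independent random subsamples of $\mathbf Y$. Let $z_{ik}$ be the indicator that observation $i$ belongs to $\mathbf Y_k$, and let $\pi_{ik}=E(z_{ik})>0$. Define

$$
\bar A_k(\mathbf x)=\sum_{i=1}^n\frac{z_{i,2k}}{\pi_{i,2k}}\,w_i(\mathbf x)(\mathbf y_i-\mathbf x),
\qquad
B_k(\mathbf x)=\sum_{i=1}^n\frac{z_{i,2k-1}}{\pi_{i,2k-1}}\,w_i(\mathbf x).
$$

By eqn. (1), for every fixed $\mathbf x$,

$$
E\{\bar A_k(\mathbf x)\}=\tfrac12\nabla\hat f(\mathbf x). \tag{2}
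$$

Fix non-random positive gains $\{\gamma_k\}$ and $\{\beta_k\}$, and constants $0<\eta_0<b_0^\eta<\eta_1<\infty$. Starting from a data point $\mathbf x_0$, SAMS computes, for $k\ge0$,

$$
b_{k+1}=b_k^\eta+\beta_{k+1}\{B_{k+1}(\mathbf x_k)-b_k^\eta\},
\qquad
b_{k+1}^\eta=\min\{\max\{b_{k+1},\eta_0\},\eta_1\},
$$

$$
\mathbf x_{k+1}=\mathbf x_k+\gamma_{k+1}\frac{\bar A_{k+1}(\mathbf x_k)}{b_{k+1}^\eta}. \tag{3}
$$

### 2.3 Connection with the original formulation

Hyrien and Baran print $K'$ where we have $-K'$, both in the weights and in Assumption (A.3) below. The sign cancels in ordinary mean-shift, which is a ratio of two weighted sums. It does not cancel in eqn. (3), where the denominator is forced to be positive.

Our convention is the one that their proof uses. That proof relies on eqn. (2), and it treats (A.3) as a bound on an absolute value. Section 3.1 shows that the theorem is false with the printed sign.

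### 2.4 Convergence of the algorithm

**Theorem 1** (Hyrien and Baran 2016, sign corrected). *Let $\{\mathbf x_k\}$ be given by eqn. (3), and suppose that:*

- *(A.1) $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$;*
- *(A.2) $K$ has $p$ continuous derivatives on $[0,\infty)$;*
- *(A.3) $\sup_{u\ge0}|K'(u^2)|\,u<\infty$;*
- *(A.4) $\inf_{i,k}\pi_{ik}>0$.*

*Then $d(\mathbf x_k,\mathcal L)\to0$ with probability one.*

We prove the conclusion with (A.2) and (A.3) replaced by the weaker assumption

- *(A.2′) $K$ has $\min(p,2)$ continuous derivatives on $[0,\infty)$, and $K'$ is bounded.*

Indeed, (A.2) bounds $K'$ on $[0,1]$, and (A.3) bounds it on $[1,\infty)$. The weaker assumption admits, for example, the triweight profile, proportional to $(1-u)_+^3$, in every dimension. Assumption (A.2) admits this profile only for $p\le2$.

## 3. EXAMPLES AND COMPARISONS

### 3.1 Two examples

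*The sign matters.* Take $p=1$, the Gaussian kernel, data $y_1=-1$ and $y_2=1$, unit bandwidths, and subsamples equal to the whole data set. Since $\hat f'<0$ on $[1,\infty)$, symmetry gives $\mathcal L\subset(-1,1)$. With the printed sign, $\bar A_k=-\hat f'/2$ is positive on $[1,\infty)$. The trajectory started at $x_0=1$ is then increasing, so $d(x_k,\mathcal L)\ge d(1,\mathcal L)>0$ for all $k$.

*The gradient need not be Lipschitz.* For $p=1$, the profile $K(u)=a(1-bu)_+^{3/2}$, with normalizing constants $a,b>0$, satisfies (A.2) and (A.3). At the ends of its support, $\hat f'$ vanishes like a square root. The usual Taylor bound for $\hat f$ then has a remainder of order $\gamma_k^{3/2}$, which need not be summable under (A.1). This is why we use a different Lyapunov function when $p=1$.

### 3.2 Comparison with alternative proofs

The original proof leaves the passage to the limit to Theorem 2 of Delyon et al. (1999). Here that theorem, Sard's theorem and martingale convergence are all removed. Our proof also repairs the boundedness step. The original derives boundedness from $\|\mathbf x_k-\mathbf x_0\|^2\le\sum_{l\le k}\|\mathbf x_l-\mathbf x_{l-1}\|^2$, an inequality that fails for two equal nonzero steps.

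The shortest alternative that we can assemble from the literature has three parts: a proof of boundedness, a stochastic gradient argument for $p\ge2$, and a separate argument for $p=1$. For the last part one can use the interval-crossing method of urn theory (see Pemantle 2007), which rests on martingale convergence. In our proof the third part disappears. Dimension one changes only the choice of Lyapunov function, and a single probabilistic estimate serves all dimensions.

Several ingredients are known. The averaging property of ordinary mean-shift is classical (see Carreira-Perpiñán 2007). Summing an expected Taylor inequality is standard for stochastic gradient methods (e.g., Ghadimi and Lan 2013). Our last step adapts a lemma on sequences with controlled increments, due to Alber et al. (1998) and also used by Mairal (2013). We apply its idea directly to $d(\mathbf x_k,\mathcal L)$, which is Lipschitz in $\mathbf x_k$ whatever the smoothness of $\hat f$. Our contribution is the resulting proof of Theorem 1, including the signed-distance Lyapunov function, which we have not seen used for this purpose.

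## 4. DISCUSSION

The proof uses only two properties of the denominator in eqn. (3): it lies in $[\eta_0,\eta_1]$, and it is determined before the subsample in the numerator is drawn. No mean field has to be identified, and no condition on $\{\beta_k\}$ is needed.

Like the original theorem, Theorem 1 concerns the distance to the critical set and non-random gains. It does not assert convergence to a single point or to a mode. Nor does it cover the adaptive gains of Kesten's type that Hyrien and Baran use in their experiments.

## APPENDIX: PROOF OF THEOREM 1

Assume (A.1), (A.2′) and (A.4). We begin with two deterministic facts.

**Lemma 1.**

*(i) There are a closed ball $D$ and a constant $C$, both non-random, such that $\mathbf x_k\in D$ and $\|\mathbf x_{k+1}-\mathbf x_k\|\le C\gamma_{k+1}$ for all $k$.*

*(ii) There is a function $V:\mathbb R^p\to\mathbb R$ with locally Lipschitz gradient such that $\phi=\langle\nabla V,\nabla\hat f\rangle$ is positive outside $\mathcal L$.*

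**Proof of Lemma 1.** (i) Eqn. (3) has the form

$$
\mathbf x_{k+1}=(1-s_k)\mathbf x_k+\sum_{i=1}^n a_{ik}\mathbf y_i,
\qquad
a_{ik}=\frac{\gamma_{k+1}\,z_{i,2k+2}\,w_i(\mathbf x_k)}{b_{k+1}^\eta\,\pi_{i,2k+2}}\ge0,
\qquad
s_k=\sum_{i=1}^n a_{ik}.
$$

Since $K'$ is bounded, $b_{k+1}^\eta\ge\eta_0$ and (A.4) holds, we have $s_k\le c\gamma_{k+1}$ for a non-random constant $c$. Also $|1-s|+s=\max(1,2s-1)\le1+s^2$. Induction on $k$ therefore gives

$$
\|\mathbf x_k\|\le\max_i\|\mathbf y_i\|\prod_{j=1}^{k}(1+c^2\gamma_j^2).
$$

By (A.1), the right side increases to a finite limit $r$. Take $D=\{\|\mathbf x\|\le r\}$. Then $\|\mathbf x_{k+1}-\mathbf x_k\|=\|\sum_i a_{ik}(\mathbf y_i-\mathbf x_k)\|\le2rs_k$, so $C=2rc$ will do.

(ii) If $p\ge2$, then $\hat f$ is twice continuously differentiable, and we take $V=\hat f$. If $p=1$, take

$$
V(x)=\int_0^x v(t)\,dt,\qquad v(t)=\operatorname{sign}\{\hat f'(t)\}\,d(t,\mathcal L).
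$$

The function $v$ is 1-Lipschitz. If $\hat f'(s)\hat f'(t)>0$, this holds for the pair $s,t$ because $d(\cdot,\mathcal L)$ is 1-Lipschitz. Otherwise a point of $\mathcal L$ lies between $s$ and $t$, endpoints included, and $|v(s)-v(t)|\le d(s,\mathcal L)+d(t,\mathcal L)\le|s-t|$. Hence $V'=v$, and $\phi=|\hat f'|\,d(\cdot,\mathcal L)$ is positive outside $\mathcal L$. ∎

**Proof of Theorem 1.** The function $\phi$ is continuous and vanishes on $\mathcal L$, so it is nonnegative. Let $M$ be a Lipschitz constant of $\nabla V$ on $D$. Taylor's formula and Lemma 1(i) give

$$
V(\mathbf x_{k+1})-V(\mathbf x_k)\ge\frac{\gamma_{k+1}}{b_{k+1}^\eta}\big\langle\nabla V(\mathbf x_k),\bar A_{k+1}(\mathbf x_k)\big\rangle-MC^2\gamma_{k+1}^2 .
$$

The pair $(\mathbf x_k,b_{k+1}^\eta)$ is determined by $\mathbf Y_1,\dots,\mathbf Y_{2k+1}$, whereas the function $\bar A_{k+1}$ is built from the independent subsample $\mathbf Y_{2k+2}$. By eqn. (2), the inner product has conditional mean $\phi(\mathbf x_k)/2\ge0$ given the first $2k+1$ subsamples. All terms are bounded and $b_{k+1}^\eta\le\eta_1$, so

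$$
EV(\mathbf x_{k+1})-EV(\mathbf x_k)\ge\frac{\gamma_{k+1}}{2\eta_1}E\phi(\mathbf x_k)-MC^2\gamma_{k+1}^2 .
$$

Sum over $k$. The left side telescopes, $V$ is bounded on $D$, and $\sum_k\gamma_k^2<\infty$. Thus the nonnegative series $\sum_k\gamma_{k+1}\phi(\mathbf x_k)$ has finite expectation, and

$$
\sum_{k\ge0}\gamma_{k+1}\phi(\mathbf x_k)<\infty\quad\text{with probability one.} \tag{4}
$$

Fix a trajectory satisfying (4), let $\epsilon>0$, and put $J=\{j:d(\mathbf x_j,\mathcal L)\ge\epsilon\}$. On the compact set $\{\mathbf x\in D:d(\mathbf x,\mathcal L)\ge\epsilon\}$, the function $\phi$ is bounded away from zero. Hence $\sum_{j\in J}\gamma_{j+1}<\infty$.

Because $\sum_j\gamma_j=\infty$, for each $k$ there is a first index $m\ge k$ outside $J$. The indices $k,\dots,m-1$ all lie in $J$, so

$$
d(\mathbf x_k,\mathcal L)\le d(\mathbf x_m,\mathcal L)+\|\mathbf x_m-\mathbf x_k\|\le\epsilon+C\sum_{j\in J,\ j\ge k}\gamma_{j+1}.
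$$

The last sum is the tail of a convergent series. Therefore $\limsup_k d(\mathbf x_k,\mathcal L)\le\epsilon$, and $\epsilon$ was arbitrary. ∎
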